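# Occam's Razor in Viterbi Training: The Parametric Complexity of Large Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much simpler Viterbi Training (VT) is than Maximum Likelihood (ML) estimation, as measured by the worst-case parametric complexity (the logarithm of the Shtarkov sum) of the globally optimized score. Consider Hidden Markov Models with $L\to\infty$ states, a fixed alphabet of $M\ge2$ symbols, and $N\ge L^{2+\varepsilon}$ observations. We prove that the complexity of VT is asymptotically the fraction $(M-1)/2M$ of that of ML, which is one quarter for binary data. If the outputs are a fixed function of the states, VT pays for half of the identifiable parameters, up to an error $o(L^2)$. The same values hold at every fixed inverse temperature $\beta>1$, so the complexity jumps at the ML point $\beta=1$. We also prove a conditional sparsity theorem for arbitrary data sources. For large $L$ and $N\gg L^2\ln N$, a VT iterate that loses little log-probability per symbol must leave nearly unused as many transitions as the model has non-identifiable directions, up to a small multiple of $L^2$.

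## 1 Introduction

The parameters of a Hidden Markov Model (HMM) are usually fitted in one of two ways. Maximum Likelihood (ML) maximizes the probability of the data, summed over hidden paths. Viterbi Training (VT) keeps only the largest term of this sum [1, 2]. Both methods search the same parameter space, so a count of parameters does not distinguish them.

Allahverdyan and Galstyan [3] argued that VT nevertheless prefers simpler models. They identified the two objectives with free energies at inverse temperatures $\beta=1$ and $\beta=\infty$, and solved a non-identifiable three-state example. In that example VT loses nothing relative to ML and sets a redundant parameter to zero. They called this an automatic Occam's razor and suggested that it extends beyond their solvable class.

Earlier comparisons do not measure the size of this effect. Merhav and Ephraim [4] bounded the difference between the two objectives. Kearns, Mansour and Ng [5] explained why hard assignments favor mixture components with little overlap. The standard measure of the flexibility of a method is its parametric complexity [6, 7]. For the likelihood of an $L$-state HMM on a fixed alphabet, Han, Jiang and Wu [8] obtained its order, $L^2\ln(N/L^2)$, when the sample size $N$ exceeds a sufficiently high power of $L$. Description-length methods for latent variables often use the complexity of the complete data [9]. That quantity counts every hidden path, including those that Viterbi decoding never returns. We know of no earlier determination of the complexity of the Viterbi score itself.

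Here we compute it, with its leading constant, for a fixed alphabet of size $M$, $L\to\infty$ and $N\ge L^{2+\varepsilon}$. Take $\frac12\ln(N/L^2)$ as the price of one parameter. Then ML pays for about $L^2$ parameters, while VT pays for about

$$\tfrac12\left(1-\tfrac1M\right)L^2 .$$

The two factors have different origins. The factor $1-1/M$ is the razor anticipated in [3]: transitions that duplicate one another's explanations of the data cannot all be used often. The factor $1/2$ is an additional effect. When many transitions enter and leave the same states, *pairs* of them duplicate one another. They must then be used so rarely that each is worth half a parameter. Both factors follow from one extremal inequality for transition counts, which also gives a sparsity theorem for VT iterates with small loss.

## 2 Hidden Markov Process

Hidden states lie in $[L]=\{1,\dots,L\}$ and observations in $[M]$. A model $\theta=(\nu,p,\pi)$ gives a path $\mathbf s=(s_0,\dots,s_N)$ and data $\mathbf x=(x_1,\dots,x_N)$ the probability

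$$P_\theta(\mathbf s,\mathbf x)=\nu(s_0)\prod_{k=1}^N p(s_k|s_{k-1})\,\pi(x_k|s_k).$$

A *labeling* is a map $a:[L]\to[M]$. Put $L_c=|a^{-1}(c)|$ and

$$d(a)=L^2-\sum_cL_c^2=\#\{(i,j):a(i)\ne a(j)\}\le(1-1/M)L^2 .$$

We consider two classes of models.

* In the **aggregated class**, a labeling $a$ is fixed, state $i$ always emits $a(i)$, and $\nu,p$ are free. We set $d=d(a)$.
* In the **general class**, $\nu,p,\pi$ are all free. We set $d=(1-1/M)L^2$.

For aggregated models, $d$ is the classical count of identifiable parameters [10, 11]. One subtracts from $L(L-1)$ the dimension $\sum_cL_c(L_c-1)$ of the similarity transformations that mix states with equal labels. We use this only as an interpretation. The noiseless models of [3] have class sizes $1$ and $L-1$, so that $d=2L-2$.

Requiring $\nu$ to be stationary, as in [3], does not change our results, because the models in our lower bounds are stationary.

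## 3 Parameter Estimation and Its Complexity

### 3.1 Trained Scores

For $1\le\beta\le\infty$, let

$$V_\beta(\mathbf x)=\max_\theta\Big[\sum_{\mathbf s}P_\theta(\mathbf s,\mathbf x)^\beta\Big]^{1/\beta},$$

with a maximum over $\mathbf s$ when $\beta=\infty$. Thus $-\ln V_\beta$ is the minimized empirical free energy of [3]. ML corresponds to $\beta=1$ and VT to $\beta=\infty$.

### 3.2 Parametric Complexity

Following Shtarkov [6], define

$$C_\beta=\ln\sum_{\mathbf x\in[M]^N}V_\beta(\mathbf x).$$

This is the smallest constant that can be added to $-\ln V_\beta$ to make it satisfy Kraft's inequality. Equivalently, by non-negativity of relative entropy,

$$C_\beta=\max_P\ \mathbb E_P\ln\frac{V_\beta(X)}{P(X)},\tag{1}$$

where $P$ ranges over all laws on $[M]^N$. So $C_\beta$ is the largest mean amount by which the trained log-score can exceed the true log-probability. It is non-increasing in $\beta$. It is also non-negative, since a model that stays in one state and emits one symbol has score $1$.

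Throughout, $R=N/L^2$ denotes the number of observations per transition.

### 3.3 Results

**Theorem 1.** *Fix $M\ge2$, $\varepsilon>0$ and $\beta\in(1,\infty]$. Let $L\to\infty$ with $N\ge L^{2+\varepsilon}$. In both classes, uniformly in $N$ and in the labeling,*

$$C_\beta=\Big(\frac d4+o(L^2)\Big)\ln R.\tag{2}$$

*For comparison, $C_1\ge(d/2-o(L^2))\ln R$ in the aggregated class, and $C_1=(1/2+o(1))L^2\ln R$ in the general class. Hence, in the general class,*

$$\frac{C_\beta}{C_1}\longrightarrow\frac{M-1}{2M}.$$

The next result concerns individual solutions. It assumes neither stationarity nor global optimality.

**Theorem 2.** *For every $M\ge2$ and $\zeta>0$ there are $K,L_0$ with the following property. Let $L\ge L_0$ and $N\ge2$, fix either class, and let $X$ have any law $P$ on $[M]^N$. With probability at least $1-1/N$, the following holds for all $\theta$ and $\mathbf s$ with $P_\theta(\mathbf s,X)>0$. Put*

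$$\Delta=\max\{0,\ \ln P(X)-\ln P_\theta(\mathbf s,X)\}.$$

*Then at most $d+\zeta L^2$ transitions occur $K(\ln N+\Delta/L^2)$ or more times in $\mathbf s$.*

The average transition occurs $R$ times. The threshold in Theorem 2 is a small fraction of $R$ when the loss per symbol $\Delta/N$ is small and $R\gg\ln N$. In that case a Viterbi path leaves at least $L^2-d-\zeta L^2$ transitions nearly unused, and the next VT iterate is computed from these counts.

Sections 4 and 5 prove Theorem 2 and the upper bounds in Theorem 1. Section 6 proves the lower bound in (2). The lower bounds for ML serve only as a baseline and are proved in the Supplementary Material.

## 4 The Cost of Ambiguity

The *type* $n$ of $(\mathbf s,\mathbf x)$ consists of $s_0$, the numbers $n_{ij}$ of transitions $i\to j$, and the emission counts. For $L\ge M$ and $N\ge2$ there are at most $L(N+1)^{L^2+LM}\le N^{6L^2}$ types. Write $n_i=\sum_jn_{ij}$. The type determines $s_N$, and every state $i\notin\{s_0,s_N\}$ is entered exactly $n_i$ times.

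Let $P_n$ be the model that starts at $s_0$ and uses the empirical transition and emission frequencies. Undefined rows are filled in arbitrarily within the class. On pairs of type $n$ we have $P_\theta\le P_n$ for every $\theta$. The triangle inequality therefore gives

$$e^{C_\beta}\le\sum_nW_n,\qquad W_n=\sum_{\mathbf x}\Big[\sum_{\mathbf s:\,(\mathbf s,\mathbf x)\text{ has type }n}P_n(\mathbf s,\mathbf x)^\beta\Big]^{1/\beta}.\tag{3}$$

Given $n$, let $a(j)$ be a most probable output of state $j$ under $P_n$. In the aggregated class this is the given labeling. A path $\gamma=(\gamma_0,\dots,\gamma_t)$ of length $t$ has *mass*

$$w(\gamma)=\frac{n_{\gamma_0\gamma_1}\cdots n_{\gamma_{t-1}\gamma_t}}{n_{\gamma_1}\cdots n_{\gamma_{t-1}}},\tag{4}$$

taken to be zero if a count vanishes. Its *signature* is $(\gamma_0;a(\gamma_1),\dots,a(\gamma_t);\gamma_t)$. There are at most $M^tL^2$ signatures. Paths with the same signature compete to explain the same data; in symbolic dynamics two such paths form a diamond [12]. Define the *ambiguity*

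$$D_t(n)=\sum_{\text{signatures}}\Big(\sum_\gamma w(\gamma)-\max_\gamma w(\gamma)\Big),$$

where $\gamma$ runs over the paths with the given signature. We will use that "sum minus maximum" is non-decreasing in each of its non-negative arguments.

**Lemma 3.** *Let $\kappa=1-1/\beta$. For all $n$ and $t\ge1$,*

$$W_n\le t\exp\Big(1-\frac{\kappa D_t(n)}{tM^t}\Big).$$

*Proof.* For states $i,j$ and $\mathbf y\in[M]^t$, let $v_{i\mathbf yj}$ be the vector of probabilities $P_n(\gamma,\mathbf y|\gamma_0=i)$, indexed by the paths of length $t$ from $i$ to $j$. Put

$$q(i)=\sum_{\mathbf y,j}\big(\|v_{i\mathbf yj}\|_1-\|v_{i\mathbf yj}\|_\infty\big)\in[0,1].$$

A path emits its own labels with probability at least $M^{-t}$. By monotonicity, $\sum_in_iq(i)\ge M^{-t}D_t(n)$. Also,

$$\|v\|_\beta\le\|v\|_1^{1-\kappa}\|v\|_\infty^\kappa\le(1-\kappa)\|v\|_1+\kappa\|v\|_\infty,$$

and hence

$$\sum_{\mathbf y,j}\|v_{i\mathbf yj}\|_\beta\le1-\kappa q(i)\le e^{-\kappa q(i)}.\tag{5}$$

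Every path of type $n$ satisfies $\sum_{k=0}^{N-t}q(s_k)\ge M^{-t}D_t(n)-t$. So for some residue $r$ modulo $t$,

$$\sum_{k\equiv r,\ 0\le k\le N-t}q(s_k)\ge\frac{D_t(n)}{tM^t}-1.\tag{6}$$

Fix $r$ and consider the windows $[k,k+t]$ for the indices $k$ in (6). Call the states at their endpoints the *skeleton*. Condition (6) depends only on the skeleton.

For fixed $\mathbf x$, the $\ell_\beta$ norm over all paths with a given skeleton is the product of the norms over the windows and over the two remaining end pieces. Bound the end pieces by their $\ell_1$ norms. By (5), the sum of these products over all $\mathbf x$ and all skeletons is at most $1$, even after each is multiplied by $\exp(\kappa\sum_kq(s_k))$, with $k$ as in (6). The skeletons satisfying (6) thus contribute at most $\exp(1-\kappa D_t(n)/(tM^t))$. The triangle inequality over residues and skeletons completes the proof. ∎

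We also need a standard estimate from the method of types.

**Lemma 4.** *In the regime of Theorem 1, for every $\beta\ge1$ and every nonempty set $\mathcal N$ of types,*

$$\ln\sum_{n\in\mathcal N}W_n\le\frac12\max_{n\in\mathcal N}\sum_{i,j}\ln(1+n_{ij})+o(L^2\ln R).$$

*Proof.* The quantity $W_n$ is at most the $P_n$-probability of type $n$. Generate the chain from independent lists of successive exits, one list for each state. Type $n$ requires the first $n_i$ exits from $i$ to have counts $n_{ij}$. Apply $k!\ge\sqrt{1+k}\,(k/e)^k$ and, for $k\ge1$, $k!\le e\sqrt k\,(k/e)^k$ to these multinomial probabilities. This gives

$$W_n\le(e\sqrt N)^L\prod_{i,j}(1+n_{ij})^{-1/2}.$$

Group the count matrices by the values $k_{ij}=\lfloor\log_2(1+n_{ij})\rfloor$. Within a group, the products above sum to at most $\prod2^{k_{ij}/2}$, which is at most $\prod(1+n_{ij})^{1/2}$ for every member. There are $e^{O(L^2\ln\ln N)}$ groups and $e^{O(L\ln N)}$ choices for the rest of the type. Finally, $N\ge L^{2+\varepsilon}$ implies $\ln N=O(\ln R)$. ∎

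## 5 Hidden Markov Models with Little Ambiguity

### 5.1 An Extremal Inequality

Let $E_u=\{(i,j):n_{ij}\ge u\}$. The following lemma is the main step of the paper.

**Lemma 5.** *For every $M$ and $\zeta>0$ there are $T,K,L_0$ such that the following holds for $L\ge L_0$, all $N$ and all $\lambda>0$. Suppose that a type $n$ has $D_t(n)\le\lambda L^2$ for all $t\le T$. If $u,u'\ge K\lambda$ and $uu'\ge K\lambda R$, then*

$$|E_u|+|E_{u'}|\le d(a)+\zeta L^2 .$$

*Proof.* Choose a large integer $t$ and put $T=2t+2$. Then choose $\eta>0$ small in terms of $t,M$. Finally choose $K,L_0$ large in terms of $t,M,\eta$. The constants in $O(\cdot)$ below are absolute.

Let $\Gamma$ be a set of paths of a common length at most $T$, and let $\operatorname{sig}\Gamma$ be its set of signatures. If $0\le w'(\gamma)\le\min\{w(\gamma),b\}$ on $\Gamma$, monotonicity gives

$$\sum_{\gamma\in\Gamma}w'(\gamma)\le b\,|\operatorname{sig}\Gamma|+\lambda L^2.\tag{7}$$

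In particular, if every path in $\Gamma$ has mass at least $b$, then

$$|\Gamma|\le|\operatorname{sig}\Gamma|+\lambda L^2/b.\tag{8}$$

*Step 1: most frequent transitions have a likely past and a likely future.*

Let $\sigma v$ be a most frequent successor of $v$, and $\rho v$ a most frequent predecessor. We use three notions.

* A state $v$ is *ordinary* if $v\notin\{s_0,s_N\}$ and $0<n_v\le N/(\eta L)$. At most $\eta L+2$ visited states are not ordinary.
* An ordinary state $v$ is *forward-sharp* if $n_{v,\sigma v}\ge\eta n_v$, and *backward-sharp* if $n_{\rho v,v}\ge\eta n_v$.
* A state $j$ is *forward-good* if $j,\sigma j,\dots,\sigma^tj$ are all forward-sharp. *Backward-good* is defined in the same way with $\rho$.

We claim that all but $O(L^2/t)$ transitions $(i,j)\in E_u$ have $i$ backward-good and $j$ forward-good.

Fix $s\le t$. Consider the transitions in $E_u$ for which $v=\sigma^sj$ is the first state of $j,\sigma j,\dots$ that is not forward-sharp. The path $(i,j,\sigma j,\dots,v)$ has mass at least $b=\eta^tu$.

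By (8), the number of these transitions with $v$ not ordinary is at most

$$M^{t+1}L(\eta L+2)+L^2/(\eta^tK).$$

If $v$ is ordinary, extend the path by each state $k$ and set $w'=b\,n_{vk}/n_v\le b\eta$. For each original transition these weights sum to $b$. By (7), the number of such transitions is at most

$$\eta M^{t+2}L^2+L^2/(\eta^tK).$$

By our choice of constants, the two bounds summed over $s$ are at most $L^2/t$. The backward case is symmetric, because (4) is symmetric and $\sum_kn_{kv}=n_v$ for ordinary $v$. This proves the claim.

Let $A_u^0$ be the set of backward-good states with at least $\eta L$ outgoing transitions in $E_u$. Let $B_u^0$ be the set of forward-good states with at least $\eta L$ incoming transitions in $E_u$. The degree conditions exclude at most $2\eta L^2$ further transitions, so

$$|E_u\setminus(A_u^0\times B_u^0)|=O(L^2/t).\tag{9}$$

Put

$$A_u=\bigcup_{s=0}^t\rho^sA_u^0,\qquad B_u=\bigcup_{s=0}^t\sigma^sB_u^0 .$$

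The same definitions and bounds apply to $u'$.

*Step 2: $A_u$ and $B_{u'}$ are almost disjoint.*

Fix $s,s'\le t$. Suppose that $m$ states $v$ can be written as $v=\sigma^sj=\rho^{s'}i$ with $j\in B_{u'}^0$ and $i\in A_u^0$. For each of them fix such a pair $j,i$, and form the paths

$$(h,\ j,\ \sigma j,\dots,\ v,\dots,\ \rho i,\ i,\ k),\qquad (h,j)\in E_{u'},\quad(i,k)\in E_u .$$

These are at least $m\eta^2L^2$ distinct paths of length $s+s'+2\le T$. Since $v$ is ordinary, each has mass at least

$$uu'\eta^{2t}/n_v\ge K\lambda\eta^{2t+1}/L .$$

By (8), $m\le M^T/\eta^2+L/(K\eta^{2t+3})$. Summing over $s,s'$ gives

$$|A_u\cap B_{u'}|\le L/t.\tag{10}$$

*Step 3: only pairs of states with different labels contribute.*

Write $d(A,B)=\#\{(z,v)\in A\times B:a(z)\ne a(v)\}$. We show that

$$|E_u|\le d(A_u,B_u)+O(L^2/t).\tag{11}$$

Obtain $E'$ from $E_u\cap(A_u^0\times B_u^0)$ by removing the at most $2L$ transitions of the forms $(v,\sigma v)$ and $(\rho v,v)$. For $(i,j)\in E'$ and $1\le r\le t$, consider the path

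$$(\rho^{r-1}i,\dots,\rho i,\ i,\ j,\ \sigma j,\dots,\sigma^{t-r}j).\tag{12}$$

It has length $t$ and mass at least $\eta^tu$. Its $r$-th transition is the only one that lies in $E'$, so all these paths are distinct. Let $\Sigma$ be their set of signatures. By (8),

$$t|E'|\le|\Sigma|+L^2.\tag{13}$$

To count $\Sigma$, we move the beginning of the $\sigma$-part as far to the left as the labels allow. Define sets of *tails*

$$\mathcal P_r=\Big\{\big(a(v),a(\sigma v),\dots,a(\sigma^{t-r}v);\ \sigma^{t-r}v\big):\ v\in\bigcup_{s=0}^{r-1}\sigma^sB_u^0\Big\}.$$

Let $\mathcal P_r^c$ consist of the tails in $\mathcal P_r$ with first letter $c$. Deleting that letter maps $\mathcal P_{r-1}^c$ injectively into $\mathcal P_r$. Moreover,

$$|\mathcal P_r|-|\mathcal P_r^c|\le\#\{v\in B_u:a(v)\ne c\}.\tag{14}$$

Take a signature in $\Sigma$, represented by a path $\gamma$ of the form (12) with index $r_0$. Let $r$ be the least index for which $(a(\gamma_r),\dots,a(\gamma_t);\gamma_t)\in\mathcal P_r$. Then $r\le r_0$. Hence $z=\gamma_{r-1}$ lies in $A_u$, and the states before it are its iterates under $\rho$. The signature is therefore determined by $r$, $z$ and this tail.

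If $r\ge2$, minimality excludes the tails in the image of $\mathcal P_{r-1}^{a(z)}$. Using (14), we obtain

$$
\begin{aligned}
|\Sigma|&\le\sum_{z\in A_u}\Big[|\mathcal P_1|+\sum_{r=2}^t\big(|\mathcal P_r|-|\mathcal P_{r-1}^{a(z)}|\big)\Big]\\
&=\sum_{z\in A_u}\Big[|\mathcal P_t|+\sum_{r=1}^{t-1}\big(|\mathcal P_r|-|\mathcal P_r^{a(z)}|\big)\Big]\le L^2+t\,d(A_u,B_u).
\end{aligned}
$$

Together with (9) and (13), this proves (11).

*Step 4: conclusion.*

The function $d(\cdot,\cdot)$ is symmetric. By (10), the rectangles $A_u\times B_u$ and $B_{u'}\times A_{u'}$ share at most $L^2/t$ pairs. Hence

$$d(A_u,B_u)+d(A_{u'},B_{u'})\le d(a)+L^2/t .$$

Apply (11) to $u$ and $u'$, with $t$ large in terms of $\zeta$. ∎

### 5.2 Sparsity: Proof of Theorem 2

Take $T$ from Lemma 5, and fix a type $n$ and $t\le T$. Consider the sequences $\mathbf x$ for which some pair $(\mathbf s,\mathbf x)$ of type $n$ satisfies

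$$\ln P(\mathbf x)-\ln P_n(\mathbf s,\mathbf x)<\frac{D_t(n)}{tM^t}-8L^2\ln N .$$

Exponentiate, sum over these $\mathbf x$, and apply Lemma 3 with $\beta=\infty$. Their total $P$-probability is at most $etN^{-8L^2}$. The union over $n$ and $t$ has probability at most $eT^2N^{-2L^2}$, which is at most $1/N$ for large $L$.

Outside this union, the inequality $P_\theta\le P_n$ shows that the type of every $(\mathbf s,X)$ satisfies the hypothesis of Lemma 5 with

$$\lambda=8TM^T(\ln N+\Delta/L^2).$$

Apply that lemma with $u=K\lambda$ and $u'$ sufficiently large. Since $d(a)\le d$, the theorem follows after renaming $K$. ∎

### 5.3 Upper Bounds in Theorem 1

For $\beta=1$, Lemma 4 and Jensen's inequality give $C_1\le(1/2+o(1))L^2\ln R$.

Now let $\beta>1$. Fix $\zeta>0$ and an integer $m\ge1$. Take $T,K$ from Lemma 5 and set $\lambda=8TM^T\kappa^{-1}\ln N$. By Lemma 3, the types with $D_t(n)>\lambda L^2$ for some $t\le T$ contribute at most $1$ to (3).

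For each remaining type, apply Lemma 5 with

$$u=R^{k/m},\qquad u'=R^{(m+1-k)/m},\qquad k=1,\dots,m .$$

Its conditions hold for large $L$, because $\lambda=O(\ln R)$. Summing over $k$ gives

$$\sum_{k=1}^m|E_{R^{k/m}}|\le\frac m2\,(d+\zeta L^2).$$

For every $z\ge0$,

$$\ln(1+z)\le\ln2+\frac zR+\frac{\ln R}m\Big(1+\#\{1\le k\le m:z\ge R^{k/m}\}\Big).$$

Therefore

$$\sum_{i,j}\ln(1+n_{ij})\le2L^2+\Big(\frac{L^2}m+\frac{d+\zeta L^2}2\Big)\ln R .$$

Since $m$ and $\zeta$ are arbitrary, Lemma 4 gives $C_\beta\le(d/4+o(L^2))\ln R$. ∎

## 6 A Cycle with Rare Jumps

We now prove the lower bound in (2). It suffices to treat $\beta=\infty$ and the aggregated class, because the general class contains an aggregated class with $d(a)=(1-1/M)L^2-O(1)$. Since $C_\beta\ge0$, we may also assume that $d\ge\alpha L^2$ for an arbitrarily small fixed $\alpha>0$. Constants below may depend on $\alpha$ and $M$.

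### 6.1 Definition

Put $\ell=\lceil\ln^2L\rceil$. We first arrange the states on the cycle $\mathbb Z_L$ so that

$$\text{label words of length $\ell$ read from distinct states differ in at least $\alpha\ell/6$ places.}\tag{15}$$

To do so, draw the labels independently with probabilities $L_c/L$. For $i\ne i'$, at least $\ell/3$ of the pairs $\{i+r,i'+r\}$, $0\le r<\ell$, can be chosen disjoint. Each has different labels with probability $d/L^2\ge\alpha$. Thus (15) fails with probability at most $L^2e^{-\Omega(\ell)}$. The prescribed class sizes occur with probability at least $(L+1)^{-M}$, which is larger for large $L$. So the arrangement exists.

Let $E=\{(i,j):a(j)\ne a(i+1)\}$, so that $|E|=d$. Call a matrix $\xi$ *admissible* if it is supported on $E$, has zero row and column sums, and satisfies $|\xi_{ij}|\le1/2$. Define

$$J_\xi(i,j)=\begin{cases}(1+\xi_{ij})/L,&(i,j)\in E,\\ L_{a(j)}/L,&j=i+1,\\0,&\text{otherwise},\end{cases}$$

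and, for $0<\delta<1$,

$$p_\xi(j|i)=(1-\delta)\,\mathbf 1\{j=i+1\}+\delta J_\xi(i,j).\tag{16}$$

Both matrices are doubly stochastic, and we start from the uniform law. A *jump* is a step other than $i\to i+1$. It always emits a label different from the one that the cycle would have produced.

Up to the cyclic shift, $J_0$ is a symmetric matrix. It annihilates mean-zero functions that are constant on label classes. It multiplies mean-zero functions supported on class $c$ by $L_c/L\le1-\alpha/2$. Furthermore, $J_\xi=(J_0+J')/2$ with $J'$ doubly stochastic. So $p_\xi$ has $\ell_2$ norm at most $1-\alpha\delta/4$ on mean-zero functions.

Let $\varphi$ be a function of $m$ consecutive states and outputs, and let $\varphi_k$ be its time translates. Summing covariances over at most $N$ consecutive translates gives

$$\operatorname{Var}\sum_k\varphi_k=O\big(N(m+1/\delta)\big)\,\mathbb E\varphi^2.\tag{17}$$

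### 6.2 Information in the Parameters

We use the classical method of bounding mutual information from below by exhibiting an estimator [13]. It was applied to HMMs in [8], where cyclic hidden chains also appear.

**Lemma 6.** *For $F\subseteq E$ and an integer $1\le G\le N$, there is a finite set $\Xi$ of admissible matrices supported on $F$ with the following property. Let $\xi$ be uniform on $\Xi$. If an estimator based on $Y$ satisfies $\mathbb E\sum_{i,j}|\hat\xi_{ij}-\xi_{ij}|=O(L^2/G)$, then*

$$I(\xi;Y)\ge|F|\ln G-O(L^2+L\ln N).$$

*Proof.* There are $G^{|F|}$ matrices supported on $F$ with entries in $\{0,\dots,G-1\}/(2G)$. Their row and column sums take at most $(GL)^{2L}$ values. Take a largest class with common sums, and subtract one member from every member. The result is an admissible set $\Xi$ with $\ln|\Xi|\ge|F|\ln G-2L\ln(GL)$.

After rounding the estimator, $z=2G(\hat\xi-\xi)$ is an integer vector with $\mathbb E\|z\|_1=O(L^2)$. Comparison with the law proportional to $e^{-\|z\|_1}$ gives

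$$H(\xi|Y)\le H(z)\le\mathbb E\|z\|_1+L^2\ln3=O(L^2).\qquad∎$$

### 6.3 Complexity of Viterbi Training

Choose

$$\delta=R^{-1/2}(\ln N)^{-2},\qquad G=\lfloor\sqrt{R\delta}\rfloor=R^{1/4-o(1)},\qquad F=E .$$

Draw $\xi$ uniformly from $\Xi$, and let $S$ and $X$ be the hidden and observed sequences. Apply (1) to the marginal law of $X$. Since $V_\infty(X)\ge P_\xi(S,X)$ and $X$ is a function of $S$,

$$C_\infty\ge H(X)-H(S|\xi)=I(\xi;S)-H(S|X).\tag{18}$$

*The information term.* Condition on $\xi$. For $(i,j)\in E$ we have $\mathbb En_{ij}=R\delta(1+\xi_{ij})$. The difference $n_{ij}-p_\xi(j|i)n_i$ is a sum of martingale differences with variance at most $\mathbb En_{ij}$. By (17), $\operatorname{Var}n_i=O(N/(L\delta))$. Since $p_\xi(j|i)=O(\delta/L)$, it follows that $\operatorname{Var}n_{ij}=O(R\delta)$.

Thus $\hat\xi_{ij}=n_{ij}/(R\delta)-1$ has mean absolute error $O(1/G)$. Lemma 6 gives

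$$I(\xi;S)\ge\big(d/4-o(L^2)\big)\ln R .$$

*The ambiguity term.* Call a jump at time $k$ *crowded* if $k>N-\ell$ or another jump occurs within the next $\ell$ steps. Each step is a jump with conditional probability at most $\delta$. So the expected number of crowded jumps is at most $N\delta^2\ell+\delta\ell$.

The path is determined by $X$, $S_0$, and the times and targets of the crowded jumps. Indeed, suppose $S_{k-1}=i$ is known. There is a jump at time $k$ exactly when $X_k\ne a(i+1)$. If it is not crowded, (15) identifies its target from $X_k,\dots,X_{k+\ell-1}$. Coding the list of crowded jumps with an end marker gives

$$H(S|X)\le\ln L+(1+N\delta^2\ell+\delta\ell)\ln(NL+1)=O(L^2+\ln N).\tag{19}$$

Substituting both estimates into (18) completes the proof of (2). ∎

We close this section with two remarks.

First, $d$ is the correct leading term in Theorem 2. Take the source $\xi=0$ and its true path. The argument for (19) gives $\mathbb E\Delta=O(L^2+\ln N)$, so the threshold is $O(\ln N)$ in probability. By Chebyshev's inequality, with probability tending to one, all but $o(L^2)$ of the $d$ transitions in $E$ occur at least $R\delta/2\gg\ln N$ times.

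Second, for $M\ge3$ the value (2) cannot be explained by counting the parameters of an exactly unambiguous model, in which a path is determined by its endpoints and outputs. Such a model has at most $ML^2$ paths of length two. Hence only $O(L^{2/3})$ states have both in-degree and out-degree above $L^{2/3}$. All but $O(L^{5/3})$ transitions therefore run from one set of states to a disjoint one, and there are at most $(1/4+o(1))L^2$ transitions in total. This is less than the $\frac{M-1}{2M}L^2$ parameters for which VT pays in the general class.

## 7 Summary

For large HMMs over a fixed alphabet with $N\ge L^{2+\varepsilon}$, the Occam's razor proposed in [3] has an exact leading-order size. Replacing the sum over hidden paths by its largest term multiplies the parametric complexity by $(M-1)/2M$. Every fixed $\beta>1$ has the same effect.

The model (16) shows where the factor $1/2$ comes from. It uses each of $d$ transitions about $R\delta$ times, which yields $\frac12\ln(R\delta)$ nats of information per transition. ML can afford $\delta=R^{-o(1)}$. VT is charged for the roughly $N\delta^2$ collisions between jumps, which limits $\delta$ to about $R^{-1/2}$. Lemma 5 shows that no other arrangement does better.

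These results have limits. Theorem 1 concerns global optima and the worst case over data. Theorem 2 requires a small loss and gives rarely used transitions, not exact zeros. Our error terms are $o(L^2)$, so we do not obtain the leading constant in classes with $d=o(L^2)$, including the binary models with one unambiguous symbol. That constant and the crossover as $\beta\downarrow1$ with $N$ remain open.

## Supplementary Material

Here we prove the lower bounds on $C_1$ in Theorem 1. We use the chain (16) with a larger $\delta$ and estimate $\xi$ from the observations. By (1), $C_1\ge I(\xi;X)$. For matrices, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries.

**Reduction to local statistics.** Consider a window of $m=4\ell$ times, numbered $-2\ell+1,\dots,2\ell$. Suppose that we have a set $F\subseteq E$, a constant $\Phi\ge1$, and functions $\varphi_{ij}$, $(i,j)\in F$, of the outputs in the window, with two properties.

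* **(A)** For every output word, $\sum_F|\varphi_{ij}|\le\Phi$.
* **(B)** For every possible hidden path $\gamma$ in the window with at most one jump,
$$\sum_F\big|\mathbb E[\varphi_{ij}|\gamma]-\mathbf 1\{(\gamma_0,\gamma_1)=(i,j)\}\big|\le1/L .$$

We show that these imply

$$C_1\ge\big(|F|/2-o(L^2)\big)\ln R.\tag{20}$$

Set $\delta=1/(4\Phi m^2)$ and $\mu(\xi)=(\mathbb E_\xi\varphi_{ij})_F$. Let $\xi,\xi'$ be admissible and supported on $F$, and put $h=\xi-\xi'$. Generate the chain by marking each step independently with probability $\delta$. Marked steps use $J_\xi$, and the others follow the cycle.

Given $k$ marked steps, the path laws under $\xi$ and $\xi'$ differ in $\ell_1$ by at most $k\|h\|_1/L^2$. This follows by replacing one kernel at a time, since every one-time marginal is uniform. The case $k=0$ contributes nothing to $\mu(\xi)-\mu(\xi')$. By (A), the cases $k\ge2$ together contribute a vector of norm at most $\Phi m^2\delta^2\|h\|_1/L^2$.

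Each pattern with one mark has probability $\delta(1-\delta)^{m-2}$. By (B), its conditional contribution is $h/L^2$ if the marked step is $0\to1$, and zero otherwise, in both cases up to an error of norm $\|h\|_1/L^3$. Hence, for large $L$,

$$\|\mu(\xi)-\mu(\xi')\|_1\ge\Big[\delta(1-\delta)^{m-2}\Big(1-\frac mL\Big)-\Phi m^2\delta^2\Big]\frac{\|h\|_1}{L^2}\ge\frac{\delta\|h\|_1}{2L^2}.$$

Let $\hat\mu$ be the average of $\varphi$ over all windows of the sample. By (A), $\sum_F\mathbb E\varphi_{ij}^2\le\Phi^2$. So (17) and the Cauchy–Schwarz inequality give

$$\mathbb E\|\hat\mu-\mu(\xi)\|_1=O\big((\delta R)^{-1/2}\big).$$

Take $G=\lfloor\delta^{3/2}R^{1/2}\rfloor=R^{1/2-o(1)}$ in Lemma 6, and let $\hat\xi\in\Xi$ minimize $\|\mu(\hat\xi)-\hat\mu\|_1$. Then $\mathbb E\|\hat\xi-\xi\|_1=O(L^2/G)$, and (20) follows.

**The aggregated class.** As in Section 6, we may assume $d\ge\alpha L^2$. Take $F=E$. Let $\varphi_{ij}$ be the indicator that the window shows the labels of

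$$(i-2\ell+1,\dots,i,\ j,\dots,j+2\ell-1).$$

By (15), at most one of these indicators is nonzero. This gives (A) with $\Phi=1$. It also gives (B) when the step $0\to1$ is the jump.

Otherwise $\gamma_1=\gamma_0+1$. Suppose that $\varphi_{ij}=1$. One of the two blocks of $\ell$ times in the left half contains no jump. By (15), $\gamma_k=i+k$ on that block. A later jump up to time $0$ would emit a label different from $a(i+k)$, so $\gamma_0=i$. But then $a(j)=a(\gamma_1)=a(i+1)$, contradicting $(i,j)\in E$.

Thus (B) holds with zero error, and (20) gives $C_1\ge(d/2-o(L^2))\ln R$.

**The general class.** Fix a large integer $Q$. Carry out Section 6.1 with an auxiliary labeling $a:\mathbb Z_L\to[Q]$ whose classes are as equal as possible. Let state $i$ emit symbol $1$ with probability $f_i=a(i)/(Q+1)$, and symbol $2$ otherwise. Inequality (17) still holds, because outputs are independent given the path. Take

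$$F=\{(i,j)\in E:a(i)\ne a(j-1)\},\qquad|F|\ge(1-2/Q-o(1))L^2 .$$

Let $\hat\imath$ be the maximum-likelihood guess of $\gamma_0$ from $x_{-\ell},\dots,x_{-1}$, computed as if there were no jumps. Define $\hat\jmath$ in the same way for $\gamma_1$ from $x_2,\dots,x_{\ell+1}$.

If there is no jump up to time $0$, then (15) and the Bhattacharyya bound give

$$\Pr[\hat\imath\ne\gamma_0\,|\,\gamma]\le Le^{-\Omega(\ell)}\le L^{-2}.$$

The same bound holds for $\hat\jmath$ if there is no jump after time $1$. With $y_k=\mathbf 1\{x_k=1\}$, put

$$\varphi_{ij}=\mathbf 1\{\hat\imath=i,\ \hat\jmath=j\}\ \frac{y_0-f_{j-1}}{f_i-f_{j-1}}\cdot\frac{y_1-f_{i+1}}{f_j-f_{i+1}} .$$

Property (A) holds with $\Phi=(Q+1)^2$. Given $\gamma$, the variables $y_0$, $y_1$ and $(\hat\imath,\hat\jmath)$ are independent. A path with at most one jump falls into one of three cases.

1. The jump is the step $0\to1$. Both guesses are correct with probability at least $1-2L^{-2}$. For correct guesses, both fractions have mean $1$ if $(\gamma_0,\gamma_1)\in F$, and all $\varphi_{ij}$ vanish otherwise.
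2. There is no jump after time $0$. With probability at least $1-L^{-2}$ we have $\hat\jmath-1=\gamma_0$, and the first fraction then has mean $0$.
3. There is no jump up to time $1$. With probability at least $1-L^{-2}$ we have $\hat\imath+1=\gamma_1$, and the second fraction then has mean $0$.

In each case the error in (B) is at most $2(\Phi+1)L^{-2}\le1/L$ for large $L$. Since $Q$ is arbitrary, (20) gives $C_1\ge(1/2-o(1))L^2\ln R$. This completes the proof of Theorem 1. ∎
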